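# Centering the Inputs Can Make Learning Exponentially Harder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subtracting the mean of the inputs is a routine step in training neural networks. A shift of the inputs can be absorbed into the biases, so this step is usually assumed to affect only the conditioning of the problem. We show that it can decide whether learning is tractable. We give a function of $d$ uniform bits that Adam, with a constant learning rate, learns on a depth-two ReLU network in polynomial time when the bits are written as $0/1$. Once the bits are centered, noisy gradient training of any fully-connected network with a symmetrically initialized first layer needs exponential time. The same separation holds for SGD with a modified first step, where an inverse-polynomial offset from the center is already enough. We also characterize the functions that fully-connected networks can weakly learn from $0/1$ inputs. This class strictly contains the corresponding class for centered inputs.

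## 1 Introduction

One of the oldest recommendations for training neural networks is to give each input coordinate zero mean [12, 13]. Centering is part of standardization, of whitening and of batch normalization [9], and there is theory to support it. A non-zero mean creates an outlying eigenvalue in the Hessian [13], and normalization provably accelerates training in several models [11]. Inputs of one sign are considered particularly harmful, because they make all the weights of a neuron move up or down together [12].

These arguments concern the speed of convergence to a solution that is already within reach. They suggest that centering is at worst harmless. A shift changes neither the functions that a network expresses nor the correlation of the label with polynomials of any given degree. For the same reasons, the choice between $\{0,1\}^d$ and $\{\pm1\}^d$ is often treated as a matter of notation.

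Can centering turn a tractable learning problem into an intractable one? We show that it can, under the uniform distribution, for the second-lowest bit of the Hamming weight. The same network, initialization and optimizer learn this function from raw bits and stay exponentially close to chance on centered bits. The joint movement of the weights, which centering is meant to remove, is what builds the useful features. More generally, training on raw bits competes with every function that is a constant-degree polynomial on each level set of the Hamming weight. Correlation with such a function turns out to be necessary and sufficient for weak learning.

### 1.1 Related Work

The closest work is that of Abbe and Boix-Adserà [1], who derive lower bounds from the symmetries of training, building on [18, 3]. On $\{\pm1\}^d$, they show that symmetrically initialized fully-connected networks weakly learn exactly the functions with a non-negligible Fourier coefficient of degree $O(1)$ or $d-O(1)$. They also prove hardness of modular counting, including a reduction from learning parities with noise. Our Theorem 1 is a mild extension of these lower bounds. Our main contributions are the positive result for uncentered inputs and the matching characterization. For specific targets it was known that changing the first-layer initialization helps: see [17] for symmetric functions and [2] for almost-full parities. Our first-layer weights are zero-mean Gaussians.

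Other costs of normalization have been established. Wadia et al. [20] show that whitening removes information needed for generalization, most severely when the sample is small relative to the dimension. Shamir [19] proves hardness for methods that are invariant to linear transformations. Yang et al. [21] show that gradients explode with depth in batch-normalized networks. To our knowledge, no superpolynomial cost was known for subtracting the mean alone.

Finally, several works make hard targets learnable by correlating or biasing the inputs [6, 15, 5, 16]. They change the joint distribution of inputs and labels so that low-degree correlations appear. We change only the encoding, and all Fourier coefficients of our target remain exponentially small. From Daniely and Malach [6] we use the two-stage analysis, in which the first layer is aligned and then convexity in the output layer is applied. For SGD we also use their device of erasing weights by weight decay in the first step.

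## 2 Problem Setting

Throughout, $x$ is uniform on $\mathcal X=\{0,1\}^d$, and the label $y\in[-1,1]$ has an arbitrary conditional distribution. Norms and inner products of functions are those of $L^2(\mathcal X)$. We use the square loss $L(h)=\mathbb E(h(x)-y)^2$. Write $S=S(x)=\sum_i x_i$, and call the sets $\{S=s\}$ *slices*.

**The classes $\mathcal V_k$.** Let $\mathcal V_k$ be the space of functions that agree on each slice with a polynomial of degree at most $k$, where the polynomial may depend on the slice. Let $P_k$ be the orthogonal projection onto $\mathcal V_k$, and let $L(\mathcal V_k)=\min_{h\in\mathcal V_k}L(h)$. The space $\mathcal V_k$ contains every function of $S$ and $k$ coordinates, and in particular all parities of at least $d-k$ bits. Our separating target is
$$f^\star(x)=(-1)^{\lfloor S/2\rfloor}=(-1)^{\sum_{i<j}x_ix_j}\in\mathcal V_0 .$$

**Learners and their symmetries.** A learner outputs a function $h:\mathcal X\to[-1,1]$, such as the sign or the clipped output of a network. Its *edge* is $\mathbb E[y\,h(x)]$, averaged also over training. For Boolean $h$ and $y$, edge $e$ means error $(1-e)/2$.

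A *$(T,G,\nu)$-learner* adaptively makes $T$ vector-valued queries $\phi(x,y)$ with $\|\phi(x,y)\|_2\le G$. For each it receives $\mathbb E\phi+\mathcal N(0,\nu^2I)$. This covers noisy training with clipped gradients, for any loss and any update rule.

Let $\Gamma$ be a group of bijections of $\mathcal X$. A learner is *$\Gamma$-equivariant* if, for every $g\in\Gamma$, replacing the examples $(x,y)$ by $(g(x),y)$ replaces its output $h$ by $h\circ g^{-1}$ in distribution. We consider the bit flips $x\mapsto x\oplus a$ and the permutations of coordinates.

Centering makes training flip-equivariant. Consider a network of any depth that sees $x$ only through $W(x-\bar x)$, where $\bar x$ is the population, sample or batch mean. Suppose that the entries of $W$ are initialized i.i.d. from a symmetric distribution, independently of the other parameters. A flip multiplies $x-\bar x$ by a diagonal sign matrix $D$. Start the flipped run from $WD$, which has the same distribution as $W$. The gradient in $W$ is then multiplied by $D$, and the other gradients are unchanged. SGD, momentum, Adam, weight decay, norm clipping and isotropic noise all respect this correspondence, so by induction it holds throughout training.

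The argument also covers standardized inputs, and batch normalization after the first affine layer when test-time statistics are computed with the final weights. With permutation matrices in place of $D$, it shows that training is permutation-equivariant, with or without centering.

**The training algorithms.** The network receives $z=x+(\mu-\frac12)\mathbf 1$. Thus $\mu=\frac12$ gives raw bits and $\mu=0$ gives centered bits. With $\sigma(p)=\max(p,0)$, it computes
$$N(x)=\sum_{j=1}^m u_j\,\sigma(p_j(x)),\qquad p_j(x)=\langle w_j,z\rangle+b_j .$$
Write $v_j=(w_j,b_j)$ and $r=2(N-y)$. The gradient of $L(N)$ is
$$\partial_{u_j}L=\mathbb E[r\,\sigma(p_j)],\qquad \nabla_{v_j}L=u_j\,\mathbb E\big[r\,\mathbb 1\{p_j>0\}\,(z,1)\big].\tag{1}$$

Fix an integer $k\ge1$, and let $B=d^{C_k}$ for a sufficiently large integer $C_k\ge k+3$ that depends only on $k$. We have not tried to optimize exponents. Set
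$$m=B^{18},\quad \kappa=d^{-k-2},\quad \varepsilon=m^{-8},\quad \tau=m^{-10},\quad \eta=m^{-12},\quad \rho=\frac4d,\quad \delta=\frac Bm,\quad \delta'=\frac{B^5}{m}.$$
Initialize $w_j\sim\mathcal N(0,\kappa^2I)$ and $b_j\sim U[1,3]$, all independently. Step $t$ uses an arbitrary estimate $g_t$ that is within $\tau$ of the current gradient in every coordinate. All parameters are updated at every step.

- *Adam* [10]. Fix constants $\beta_1\ge0$ and $\beta_2$ with $\beta_1^2<\beta_2<1$, such as the defaults $0.9$ and $0.999$. Start from $u_j=\rho$. For $T=(\rho-\delta+\delta')/\eta$ steps, subtract $\eta\Delta_t$ from the parameters, where, coordinatewise,
$$\Delta_t=\frac{M_t}{\sqrt{V_t}+\varepsilon},\quad M_t=\frac{1-\beta_1}{1-\beta_1^t}\sum_{l=0}^{t-1}\beta_1^l g_{t-l},\quad V_t=\frac{1-\beta_2}{1-\beta_2^t}\sum_{l=0}^{t-1}\beta_2^l g_{t-l}^2 .$$
- *SGD.* Start from $u_j=m$. The first step has size $\eta_1=1/(2m^3(1+\mu^2d))$ and applies weight decay $1/\eta_1$ to the output layer, so that $u^{(1)}$ is the $u$-part of $-\eta_1g_1$. It is followed by $\delta'/\eta$ plain steps of size $\eta$.

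The proofs show that, with high probability, all per-example partial derivatives along these runs are $O(m^3)$. By Hoeffding's inequality, fresh batches of size $m^{27}$ then achieve accuracy $\tau$ at all steps, except with exponentially small probability. The same holds for noisy gradients with $G=m^4$ and $\nu=m^{-11}$.

## 3 Main Results

The separation has a negative half and a positive half. The negative half says that $f^\star$ is hard after centering. Its second part uses the assumption that learning parities with noise (LPN) is hard [4]. That is, fix $q\in(0,\frac12)$ and a uniform secret $a$, and let $\chi_a(x)=(-1)^{\langle a,x\rangle}$. The assumption is that no polynomial-time algorithm has non-negligible advantage in distinguishing examples labeled by $\chi_a$, with each label flipped with probability $q$, from examples with uniformly random labels.

**Theorem 1.**

*(a) For $y=f^\star(x)$, every flip-equivariant $(T,G,\nu)$-learner has edge at most*
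$$2^{-(d-1)/2}\big(1+G\sqrt T/\nu\big).$$

*(b) Let $y$ be $f^\star(x)$ flipped with probability $q$. Under the LPN assumption, every flip-equivariant polynomial-time learner with access to i.i.d. examples has edge at most $d^{-\omega(1)}$.*

The positive half says that without centering, training competes with all of $\mathcal V_k$, for arbitrary labels.

**Theorem 2.** *Fix $k,\beta_1,\beta_2$, and let $d$ be sufficiently large. For every conditional distribution of $y$, each of the following holds with probability at least $1-d^{-k}$ over the initialization.*

*(a) If $\mu=\frac12$, the last iterate of Adam satisfies $L(N^{(T)})\le L(\mathcal V_k)+d^{-k}$.*

*(b) If $\mu=\frac12$ or $d^{-k}\le\mu\le 1/d$, some iterate of SGD satisfies $L(N^{(t)})\le L(\mathcal V_k)+d^{-k}$.*

In particular, the sign of the network disagrees with $f^\star$ with probability at most $d^{-k}$. With label noise $q$ the bound is $d^{-k}/(1-2q)^2$, since $\mathbb E[y\mid x]=(1-2q)f^\star\in\mathcal V_k$. At $\mu=0$ both algorithms are flip-equivariant and fail by Theorem 1. No change of width, depth, loss or learning rate repairs this within a polynomial budget.

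The spaces $\mathcal V_k$ also mark the limit of weak learning. Say that a sequence of targets $f_d:\{0,1\}^d\to\{\pm1\}$ is *weakly learned* by a $(T,G,\nu)$-learner if $T,G,1/\nu\le d^{O(1)}$ and the edge is at least $d^{-O(1)}$ for all large $d$.

**Theorem 3.** *The following are equivalent.*

1. *Some permutation-equivariant learner weakly learns $f_d$.*
2. *There is a constant $k$ with $\|P_kf_d\|\ge d^{-O(1)}$ for all large $d$.*
3. *For some constant $k$, Adam on raw bits, as in Section 2, weakly learns $f_d$.*

So whatever fully-connected networks of any depth weakly learn from centered bits, a depth-two network weakly learns from raw bits. The target $f^\star$ shows that the containment is strict.

## 4 Proof of Theorem 1

We begin with a version of the alignment bound of [1] for arbitrary update rules. As in [3], the proof compares training with a run on random labels.

**Lemma 1.** *Let $f:\mathcal X\to\{\pm1\}$, and let $g$ be uniform in $\Gamma$. Suppose that $\mathbb E_g\langle f\circ g,h\rangle^2\le\alpha^2\|h\|^2$ for all $h$. Then every $\Gamma$-equivariant $(T,G,\nu)$-learner has edge at most $\alpha(1+G\sqrt T/\nu)$ on $f$.*

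*Proof.* By equivariance, the edge is the same for all targets $f\circ g$. Let $Q_g$ be the distribution of the transcript, including the learner's internal randomness, on the target $f\circ g$. Let $Q_0$ be its distribution when $y$ is an independent uniform sign.

Write a query as $\phi_0(x)+y\phi_1(x)$, where $\|\phi_1(x)\|_2\le G$. Its expectations in the two experiments differ by $\mathbb E_x[(f\circ g)\phi_1]$. Applying the hypothesis to each coordinate, the squared norm of this vector has mean at most $\alpha^2G^2$ over $g$. The chain rule gives
$$\mathbb E_g\,\mathrm{KL}(Q_0\|Q_g)\le \frac{T\alpha^2G^2}{2\nu^2}.$$
By the inequalities of Pinsker and Jensen, $\mathbb E_g\mathrm{TV}(Q_0,Q_g)\le\alpha G\sqrt T/(2\nu)$. Under $Q_0$ the output $h$ is independent of $g$, so the mean of $\langle f\circ g,h\rangle$ is at most $\alpha$. Passing to $Q_g$ changes this mean by at most twice the total variation distance. ∎

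*Proof of Theorem 1.* If $a$ has even weight, expanding the quadratic form modulo $2$ gives
$$f^\star(x\oplus a)=f^\star(x)f^\star(a)(-1)^{S(x)S(a)-\langle a,x\rangle}=f^\star(x)f^\star(a)\chi_a(x).\tag{2}$$
These $2^{d-1}$ functions are orthonormal. By Bessel's inequality, Lemma 1 applies to the group of even flips with $\alpha^2=2^{-(d-1)}$. This proves (a).

For (b), suppose that the edge is at least $e=d^{-c}$ for infinitely many $d$. Take LPN examples $(x',y')$ in dimension $d-1$ with secret $a'$, and let $a=(a',S(a')\bmod 2)$, which has even weight. For each example draw a uniform bit $t$ and set $x=(x'\oplus t\mathbf 1,t)$. Then $x$ is uniform and $\chi_a(x)=\chi_{a'}(x')$.

Guess one sign $\zeta$, and run the learner on the examples $(x,\zeta f^\star(x)y')$. Estimate the correlation of its output with the label on $d/e^2$ fresh examples of the same form. Accept if the estimate exceeds $e/4$.

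With probability $\frac12$ we have $\zeta=f^\star(a)$. By (2), the learner then sees noisy examples of $f^\star(x\oplus a)$, so by equivariance its edge is at least $e$. Its output therefore has correlation at least $e/2$ with probability at least $e/2$. Hence we accept with probability at least $e/4-2^{-\Omega(d)}$. With uniformly random labels we accept with probability $2^{-\Omega(d)}$. This contradicts the assumption. ∎

## 5 Proof of Theorem 2

We first outline the argument for Adam, which has two phases.

**Alignment of the first layer.** The initial output is far above the labels, so the residual is positive. The inputs are non-negative, and hence so are the partial derivatives, up to negligible errors. Adam discards their magnitudes and lowers all parameters at the same speed. By the time the output weights approach zero, the weight vectors have moved by about $-\rho\mathbf 1$, and the kinks of the neurons are spread across the slices. Some neurons stop earlier, but only after they have become inactive on almost all inputs.

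**Convergence of the output layer.** The resulting features express $\mathcal V_k$ with output weights of size at most $B/m$. Adam approximates sign descent, and convexity in $u$ shows that it reaches a comparable loss before the features change appreciably.

Below, implicit constants depend only on $k,\beta_1,\beta_2$. The proofs of Lemmas 2 and 3 are in the appendix. By Gaussian concentration and Hoeffding's inequality, the following hold at initialization with probability $1-2^{-\Omega(d)}$, and we assume them:
$$\max_j\|w_j\|_1\le2\kappa d\le 2d^{-2},\quad \#\{j:b_j\ge2.9\}\ge\frac m{40},\quad \Big|\sum_jb_j-2m\Big|\le B\sqrt m,\quad \Big\|\sum_jw_j\Big\|_1\le\sqrt m .\tag{3}$$

Let $h^*$ be the minimizer of $L$ in $\mathcal V_k$. The next lemma describes the features that both algorithms produce.

**Lemma 2.** *Fix $\mu\in[0,\frac12]$, $\lambda\in[d^{-k},4/d]$ and $\bar b\in[1.9,2.1]$. Define*
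$$\varphi_j(x)=\sigma\big(p_j^{(0)}(x)-\bar b-\lambda(S-d/2)\big).$$
*With probability $1-O(1/B)$, there is $u^*$ with $\|u^*\|_\infty\le\delta$ and $\|\sum_ju_j^*\varphi_j-h^*\|\le1/B$.*

Put $\bar L=L(\mathcal V_k)+5/B$. Since $L(\mathcal V_k)\le1$, the triangle inequality gives
$$\|h-h^*\|\le2/B\ \Longrightarrow\ L(h)\le\bar L.\tag{4}$$

### 5.1 Alignment of the First Layer

In this subsection and the next we analyze Adam, so $z=x$. With a small learning rate, Adam is known to approximate sign descent [14]. We need a quantitative form of this that tolerates jumps in the gradient. For a single parameter, let $\gamma_t$ be the partial derivative that $g_t$ estimates, and set
$$\omega_t=\max_{0\le l<\min(t,d)}|\gamma_{t-l}-\gamma_t|,\qquad \psi(\gamma)=\frac{\gamma}{|\gamma|+\varepsilon}.$$

**Lemma 3.** *The following hold throughout the run.*

*(i) Every parameter has $|\Delta_t|=O(1)$. Pointwise, $|u_j|=O(1/d)$, $|p_j|=O(1)$ and $|r|=O(m/d)$, so $|\gamma_t|\le m$. In one step, $p_j$ changes by $O(d\eta)$, and each of $N$, $r\sigma(p_j)$ and $u_jr$ changes by $O(m\eta)$.*

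*(ii) Every parameter has $|\Delta_t-\psi(\gamma_t)|\le2\omega_t/\varepsilon+3m^{-2}$.*

For an output weight, (1) and (i) give $\omega_t=O(dm\eta)$. Hence
$$\Delta_t=\psi(\gamma_t)+O(m^{-2})\qquad\text{for every output weight and every } t\le T.\tag{5}$$

We next single out a small set of inputs that keeps the neurons moving. Let $s_0$ be the largest integer with $\Pr[S\le s_0]\le m^{-4}$, and call $\{S\le s_0\}$ the *tail*. For large $d$ we have $0\le s_0<d/2$. Since $\Pr[S=s_0+1]\le d\Pr[S=s_0]$, the tail has probability at least $m^{-4}/(d+1)$. By symmetry, for every $i$,
$$\Pr[\text{tail}]\ \ge\ \mathbb E[x_i\mathbb 1_{\text{tail}}]=\frac{\mathbb E[S\,\mathbb 1_{\text{tail}}]}d\ \ge\ \frac{\Pr[\text{tail}]-2^{-d}}d\ \ge\ m^{-5}.\tag{6}$$

Define
$$T_1=\frac{\rho-\delta}{\eta},\qquad t_j=\min\Big\{T_1,\Big\lfloor \frac{b_j^{(0)}}{(s_0+3/2)\eta}\Big\rfloor\Big\}.$$
Call neuron $j$ *live* if $t_j=T_1$, and *retired* otherwise. Its *ideal preactivation* at time $t$ is $p_j^{(0)}(x)-t\eta(S+1)$. Since $b_j^{(0)}/(2s_0+3)\ge1/(d+3)$, the bounds (3) give two facts:

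- For $t\le t_j$, the ideal preactivation is at least $2/(3d)$ on the tail.
- If $j$ is retired and $t\ge t_j$, the ideal preactivation is at most $-2/(3d)$ off the tail.

**Lemma 4.** *For $t\le t_j$, each parameter of neuron $j$, including $u_j$, is within $1/m$ of its initial value minus $t\eta$. Every retired neuron satisfies $p_j^{(T_1)}\le-1/(3d)$ off the tail.*

*Proof.* By (5), for all $j$ and all $t\le T_1$,
$$u_j^{(t)}\ge\rho-t\eta-O(m^{-2})\ge\delta/2 .$$
In particular, $N\ge0$ and $r\ge-2$ at these times.

We prove the first claim for all neurons together, by induction on $t\le T_1$. Suppose that it holds before time $t$. The neurons with $b_j^{(0)}\ge2.9$ are live. At times $0,\dots,t-1$, their preactivations on $\{S\le2d/3\}$ are at least $2.9-8/3-o(1)\ge1/5$. By (3), at these times
$$N\ge\frac m{40}\cdot\frac\delta2\cdot\frac15\ge2,\quad\text{and so}\quad r\ge2,\qquad\text{on }\{S\le2d/3\}.\tag{7}$$
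The remaining inputs have probability at most $\exp(-d/18)$.

Fix $j$ with $t\le t_j$. At times $0,\dots,t-1$, the induction hypothesis gives $p_j\ge1/(2d)$ on the tail. The inputs are non-negative, so (1), (6) and (7) show that every parameter of neuron $j$ has
$$\gamma_1,\dots,\gamma_t\ge m^{-6}.$$
Thus $\psi(\gamma_l)=1-O(m^{-2})$ for $l\le t$. Together with (5), this proves the claim for $u_j$.

Now consider a coordinate of $v_j$, whose derivative can jump when an input crosses the kink. Since $\tau<m^{-6}$, all gradient estimates for $v_j$ so far are positive. So every coordinate of $v_j$ has decreased at every step, and the active sets $E_l=\{p_j^{(l)}>0\}$ are nested and decreasing. By (1) and Lemma 3(i), for $1\le l<t$,
$$|\gamma_{l+1}-\gamma_l|\le O(m\eta)+m\big(\Pr[E_{l-1}]-\Pr[E_l]\big).$$
These increments sum to $O(m)$. Each $\omega_l$ is at most the sum of the preceding $d$ increments, so $\sum_{l\le t}\omega_l=O(dm)$. Lemma 3(ii) gives
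$$\eta\sum_{l\le t}|\Delta_l-1|=O(\eta dm/\varepsilon+m^{-2})\le1/m .$$
This completes the induction.

A retired neuron therefore has $p_j^{(t_j)}\le-1/(2d)$ off the tail. By (1) and (7), up to step $T_1$ all its partial derivatives are at least $-2^{-\Omega(d)}$, whatever its active set is. Hence $M_t\ge-2\tau$ and $\Delta_t\ge-2\tau/\varepsilon=-2m^{-2}$. Between times $t_j$ and $T_1$, its preactivation thus rises by $O(dm^{-2})$, which proves the second claim. ∎

### 5.2 Convergence of Adam

Let $u^*$ be given by Lemma 2 with $\lambda=\rho$ and $\bar b=2+\rho$. For these values, $\varphi_j=\sigma(p_j^{(0)}-\rho(S+1))$.

Between times $T_1$ and $T$, each parameter moves by $O(\delta')$. Lemma 4 therefore implies the following throughout this period:

- A live neuron has $|u_j|=O(\delta')$ and $|\sigma(p_j)-\varphi_j|=O(d\delta')$.
- A retired neuron has $\sigma(p_j)=\varphi_j=0$ off the tail.

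Write $L_t=L(N^{(t)})$, and let $\nabla_uL_t$ be the gradient in $u$ at time $t$. We first show that each step makes the progress of sign descent, up to a small error.

**Lemma 5.** *For $T_1\le t<T$, we have $L_{t+1}\le L_t-\eta\|\nabla_uL_t\|_1+O(\eta B^{11})$.*

*Proof.* Write $N^{(t+1)}-N^{(t)}=U+H$, where
$$U=\sum_j\big(u_j^{(t+1)}-u_j^{(t)}\big)\sigma(p_j^{(t)}),\qquad H=\sum_ju_j^{(t+1)}\big(\sigma(p_j^{(t+1)})-\sigma(p_j^{(t)})\big).$$
With $r$ the residual at time $t$,
$$L_{t+1}-L_t=\mathbb E[rU]+\mathbb E[rH]+\|U+H\|^2 .$$
The last term is $O(m^2\eta^2)=O(\eta)$. By (5) and the inequality $\gamma\psi(\gamma)\ge|\gamma|-\varepsilon$, the first term is at most $-\eta\|\nabla_uL_t\|_1+O(\eta)$.

Off the tail only live neurons contribute, so $|r|=O(m\delta')=O(B^5)$ and $|H|=O(B^5d\eta)$. On the tail, which has probability at most $m^{-4}$, we have $|rH|=O(m^2\eta)$. Hence $|\mathbb E[rH]|=O(\eta B^{11})$. ∎

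Next, the gradient is large as long as the loss exceeds $\bar L$. Put $D_t=4\delta+(t-T_1)\eta$.

**Lemma 6.** *For $T_1\le t\le T$, we have $L_t-\bar L\le D_t\|\nabla_uL_t\|_1$.*

*Proof.* Set $\tilde u_j=u_j^*$ for live neurons and $\tilde u_j=u_j^{(t)}$ for retired neurons. The function $\sum_j\tilde u_j\sigma(p_j^{(t)})$ differs from $\sum_ju_j^*\varphi_j$ by $O(Bd\delta')$ off the tail and by $O(m)$ on the tail. It is therefore within $2/B$ of $h^*$ in norm, and by (4) its loss is at most $\bar L$.

By Lemma 4, a live neuron has $|u_j^{(T_1)}-u_j^*|\le3\delta$. Then (5) gives $\|u^{(t)}-\tilde u\|_\infty\le D_t$. Since the loss is convex in $u$,
$$L_t-\bar L\le\langle\nabla_uL_t,u^{(t)}-\tilde u\rangle\le D_t\|\nabla_uL_t\|_1 .\qquad∎$$

*Proof of Theorem 2(a).* Let $e_t=L_t-\bar L$. Lemmas 5 and 6 give
$$e_{t+1}\le(1-\eta/D_t)\,e_t+O(\eta B^{11}).$$
Since $D_t-\eta=D_{t-1}$, this is the same as
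$$D_te_{t+1}\le D_{t-1}e_t+O(\eta B^{11}D_t).$$
At time $T_1$ we have $|N|=O(B)$ off the tail and $|N|=O(m)$ on it, so $e_{T_1}=O(B^2)$. Sum over $T_1\le t<T$ and divide by $D_{T-1}\ge\delta'$ to get
$$e_T\le O(B^2\delta/\delta')+O(B^{11}\delta')=O(B^{-2}).$$
Thus $L_T\le L(\mathcal V_k)+6/B\le L(\mathcal V_k)+d^{-k}$. The failure probability is $O(1/B)\le d^{-k}$. ∎

### 5.3 Convergence of SGD

*Proof of Theorem 2(b).* At initialization every neuron is active on every input. By (3), $r=4m^2(1+O(B^{-8}))$ pointwise. By (1), the first step therefore changes each $v_j$ by
$$-\frac{2}{1+\mu^2d}\,(\mu\mathbf 1,1),$$
up to $O(B^{-8})$ per coordinate, and it leaves $|u_j^{(1)}|=O(1/m)$. Since $\sum_iz_i=S-d/2+\mu d$,
$$p_j^{(1)}=p_j^{(0)}-2-\lambda(S-d/2)+O(B^{-7}),\qquad\lambda=\frac{2\mu}{1+\mu^2d}.$$
For the permitted values of $\mu$ we have $\lambda\in[d^{-k},4/d]$. Take $u^*$ from Lemma 2 with this $\lambda$ and $\bar b=2$. Let $R_t=\|u^{(t)}-u^*\|_2^2$, so that $R_1=O(B^2/m)$.

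We show by induction that $R_t\le B^6/m$ and that each coordinate of each $v_j$ stays within $\delta'$ of its value at time $1$. While these bounds hold, $\|u\|_2\le2B^3/\sqrt m$ and $|r|=O(B^3)$. The gradient estimates for $v_j$ then have entries of size $O(B^6/\sqrt m)\le1$. The step sizes after the first sum to $\delta'$, so the bound on $v_j$ is preserved.

The same bounds give $\|\sum_ju_j^*\sigma(p_j^{(t)})-h^*\|\le2/B$. By (4) and convexity in $u$,
$$R_{t+1}\le R_t-2\eta(L_t-\bar L)+2\eta\tau\sqrt{mR_t}+O(\eta^2mB^6)\le R_t-2\eta(L_t-\bar L)+\eta/m .\tag{8}$$
Since $L_t\ge0$ and $\bar L\le2$, we get $R_{t+1}\le R_1+5\delta'\le B^6/m$, which completes the induction.

Summing (8) over $1\le t\le\delta'/\eta$ shows that the average of $L_t$ is at most
$$\bar L+\frac{R_1}{2\delta'}+\frac1m\le L(\mathcal V_k)+d^{-k}.\qquad∎$$

## 6 Proof of Theorem 3

Adam with our initialization is permutation-equivariant, so (3) implies (1).

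Assume (2). The spaces $\mathcal V_k$ increase with $k$, so we may enlarge $k$ until $d^{-k}=o(\|P_kf_d\|^2)$. Let $h$ be the output of Adam clipped to $[-1,1]$. Clipping does not increase the loss. By Theorem 2(a), with probability $1-O(d^{-k})$,
$$1-2\langle f_d,h\rangle\le L(h)\le1-\|P_kf_d\|^2+d^{-k}.$$
The edge is therefore at least $\|P_kf_d\|^2/2-O(d^{-k})$, which gives (3).

To show that (1) implies (2), we use the following standard fact [7, 8]. The functions on the slice $\{S=s\}$ form an orthogonal sum of pairwise non-isomorphic, absolutely irreducible representations $U_0,\dots,U_{\min(s,d-s)}$ of the symmetric group. The polynomials of degree at most $k$ span $\bigoplus_{j\le k}U_j$, and
$$\dim U_j=\binom dj-\binom d{j-1}\ge\frac1d\binom dj .$$

Let $f'=f_d-P_kf_d$, and use a subscript $s$ for norms and inner products under the uniform measure on a slice. The projection $P_k$ acts on each slice separately. So on each slice, $f'$ lies in $\bigoplus_{j>k}U_j$ and $\|f'\|_s\le1$. For a uniform permutation $\pi$ and any $h$, Jensen's inequality and Schur orthogonality give
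$$\mathbb E_\pi\langle f'\circ\pi,h\rangle^2\le\sum_s\Pr[S=s]\ \mathbb E_\pi\langle f'\circ\pi,h\rangle_s^2\le\frac{d}{\binom d{k+1}}\|h\|^2 .$$
Hence Lemma 1 applies to $f_d$ with $\alpha=\|P_kf_d\|+O(d^{-k/2})$. Weak learning forces $\alpha\ge d^{-c}$ for a constant $c$ that does not depend on $k$. Any $k>2c$ gives (2). ∎

## 7 Discussion and Future Work

We showed that centering can raise the cost of training from polynomial to exponential, although it changes neither the information in the data nor the expressive power of the network. Centering adds a symmetry to training, and the learner must then be able to learn every image of the target under that symmetry. For weak learning on the uniform cube, Theorem 3 and the characterization in [1] determine exactly what is lost. They also show that hardness results for neural networks on $\{\pm1\}^d$ need not transfer to $\{0,1\}^d$.

Our positive results have limitations that suggest further work. The polynomials have large degree, so the theorems do not predict behavior at practical scales. We use small first-layer weights, positive biases and equal positive output weights, and it would be interesting to treat default initializations. Our SGD result uses a special first step, and we do not know whether constant-step SGD suffices on a ReLU network. Finally, Theorem 3 concerns weak learning. Describing the functions that can be learned to high accuracy, under either encoding, remains open.

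## A Additional Proof Details

*Proof of Lemma 2.* For $A\subseteq[d]$, write $x_A=\prod_{i\in A}x_i$, and similarly $z_A$ and $w_A$. Let $I$ be the set of integers in $[d/3,2d/3]$. On each slice, $h^*$ is an orthogonal projection of $\mathbb E[y\mid x]$, so it has norm at most $1$ there. The part of $h^*$ on slices outside $I$ therefore has norm $2^{-\Omega(d)}$.

*Bounded coefficients.* Fix $s\in I$. The monomials $x_A$ with $|A|=k$ span all polynomials of degree at most $k$ on this slice, because for $|A'|<k$,
$$\binom{s-|A'|}{k-|A'|}x_{A'}=\sum_{A\supset A',\,|A|=k}x_A .$$
If $|A|=|A'|=k$ and $|A\cap A'|=l$, Vandermonde's identity gives
$$\binom ds\,\mathbb E[x_Ax_{A'}\mid S=s]=\binom{d-2k+l}{d-s}=\sum_{i=0}^k\binom li\binom{d-2k}{d-s-i}.$$
For each $i$, the matrix with entries $\binom{|A\cap A'|}{i}$ counts common $i$-subsets, so it is a Gram matrix and is positive semidefinite. For $i=k$ it is the identity. The Gram matrix of the monomials thus has smallest eigenvalue at least $\binom{d-2k}{d-s-k}/\binom ds$. This is the probability, on the slice, that $k$ given bits are $0$ and $k$ others are $1$, which is at least $4^{-2k}$ for large $d$.

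So the coefficients of $h^*$ on this slice have Euclidean norm at most $4^k$. Substituting $x_i=z_i+\frac12-\mu$ gives
$$h^*=\sum_{|A|\le k}c_{s,A}z_A\ \text{ on }\{S=s\},\qquad\sum_A|c_{s,A}|\le8^kd^{k/2}.$$

*An integral representation.* For each $0\le l\le k$, fix a smooth function $F_l$ supported in $[-\frac12,\frac12]$ whose $l$-th derivative equals $1$ on $[-\frac14,\frac14]$. Integration by parts gives $\int F_l''(-\xi)\,\sigma(\xi+t)\,d\xi=F_l(t)$.

Let $(w,b)$ be the initial weights of one neuron, and let $\varphi$ be its feature. For $s\in I$ and $|A|=l$, set
$$\xi=\frac{b-\bar b}{\lambda}-s+\frac d2,\qquad \Phi_{s,A}(w,b)=2\lambda^{l-2}\kappa^{-2l}\,w_A\,F_l''(-\xi).$$
Then $\varphi=\lambda\,\sigma(\xi+s-S+\langle w,z\rangle/\lambda)$. The values of $b$ with $|\xi|\le\frac12$ lie in $[1,3]$, where $b$ has density $\frac12$. Integrating over $b$, and then applying Gaussian integration by parts in the coordinates of $A$, gives
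$$\mathbb E_{w,b}[\Phi_{s,A}\,\varphi(x)]=z_A\,\mathbb E_wF_l^{(l)}\big(s-S+\langle w,z\rangle/\lambda\big)=z_A\mathbb 1\{S=s\}+O(\exp(-d/2)).$$
The last step holds because, with probability at least $1-\exp(-d/2)$, we have $\|w\|_1\le2\kappa d$, and hence $|\langle w,z\rangle|/\lambda\le2/d\le\frac14$.

Let $\Phi=\sum_{s\in I}\sum_Ac_{s,A}\Phi_{s,A}$. Then $\|\mathbb E_{w,b}[\Phi\varphi]-h^*\|=2^{-\Omega(d)}$.

*Sampling.* We have $|\Phi|\le d^{O(1)}(1+\|w\|_1)^k$, with an exponent that depends only on $k$, and $|\varphi|\le4+\|w\|_1$. Choose $C_k$ so large that $|\Phi|\le B$ whenever $\|w\|_1\le1$, and $\mathbb E_{w,b}[\Phi^2\varphi(x)^2]\le B^2$ for every $x$.

Set $u_j^*=\Phi(w_j^{(0)},b_j^{(0)})/m$. By (3), $\|u^*\|_\infty\le\delta$. The neurons are independent, so the expected squared distance of $\sum_ju_j^*\varphi_j$ from its mean is at most $B^2/m$. By Markov's inequality, this distance exceeds $1/(2B)$ with probability at most $4B^{-14}$. ∎

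*Proof of Lemma 3.* Write $M_t=\sum_la_lg_{t-l}$ and $V_t=\sum_lc_lg_{t-l}^2$. Each of the two weight sequences sums to $1$, and $a_l\le\beta_1^l$ and $c_l\ge(1-\beta_2)\beta_2^l$. By the Cauchy–Schwarz inequality,
$$|M_t|\le\Big(\sum_l\frac{a_l^2}{c_l}\Big)^{1/2}\sqrt{V_t}\le\frac{\sqrt{V_t}}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}} .$$
So $|\Delta_t|=O(1)$. Since $T\eta\le5/d$, every parameter moves by $O(1/d)$ in total. With (3), this gives $|u_j|=O(1/d)$, $|p_j|=O(1)$ and $|r|=O(m/d)$. In one step, $u_j$ changes by $O(\eta)$ and $p_j$ by $O(d\eta)$. The remaining bounds in (i) follow because $\sigma$ is $1$-Lipschitz.

For (ii), the indices $l\ge d$ carry total weight at most $\beta_1^d\le\beta_2^{d/2}$ in $M_t$, and at most $\beta_2^d$ in $V_t$. For these indices $|g_{t-l}-\gamma_t|\le3m$. For the others, $|g_{t-l}-\gamma_t|\le\omega_t+\tau$. By the triangle inequality in the weighted $\ell_1$ and $\ell_2$ norms, both $|M_t-\gamma_t|$ and $\big|\sqrt{V_t}-|\gamma_t|\big|$ are at most $\omega_t+\tau+3m\beta_2^{d/2}$. Finally,
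$$\Delta_t-\psi(\gamma_t)=\frac{M_t-\gamma_t}{\sqrt{V_t}+\varepsilon}+\psi(\gamma_t)\,\frac{|\gamma_t|-\sqrt{V_t}}{\sqrt{V_t}+\varepsilon}.$$
Since $\tau/\varepsilon=m^{-2}$ and $\beta_2^{d/2}$ is exponentially small, the right-hand side is at most $2\omega_t/\varepsilon+3m^{-2}$ in absolute value. ∎
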